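# Local bounds on the positive semidefinite rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fidelity bounds on the positive semidefinite (PSD-) rank compare two columns of a matrix at a time. Riazanov and Vyalyi proved that these bounds are polynomial in the regular rank and the logarithm of the matrix size. We ask how much can be gained by replacing fidelity with an arbitrary measure of the distinguishability of $k$ columns. For a matrix of rank $r$ with $m$ columns, we prove that all such measures together cannot certify more than $O(r^2k\log m)$, nor more than $(rk)^{O(1)}$. The linear dependence on $k$ is optimal up to logarithms. The nonnegative rank behaves differently: for the correlation polytope on $n$ variables, comparing $n$ columns at a time certifies a lower bound of $2^{\Omega(\sqrt n)}$.

## 1. Introduction

The sizes of the smallest linear and semidefinite programs describing a polytope are the nonnegative rank and the PSD-rank of its slack matrix [Yan91, GPT13, FMP+15]. Superpolynomial lower bounds on the PSD-rank of explicit polytopes were first obtained in [LRS15], and have recently been strengthened [KL26, Ope26]. A more elementary approach is due to Lee, Wei and de Wolf [LWW17]. A PSD-factorization assigns a quantum state to each column, and one measurement turns these states into the columns. So the states are at least as distinguishable as the columns, and many distinguishable states require a large dimension.

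Riazanov and Vyalyi [RV17] studied four functionals of [LWW17]. For a stochastic matrix of rank $r$ with $m$ columns, they proved
$$B_2,\,B_4\le r,\qquad B_3\le r^2(\ln m+1)^2,\qquad B_5\le r^2(\ln m+1).$$
Their bound on $B_2$, the exponential of the mutual information, was refined in [Lav26]. The functionals $B_3$ and $B_5$ use the fidelities of pairs of columns.

These results concern particular formulas and leave the method itself open. One could use the fidelities more cleverly, replace them with relative entropies, or compare polynomially many columns at once. This suggests a question that we have not found in the literature:

*How large a lower bound on the PSD-rank can be proved by comparing $k$ columns at a time?*

### Contribution

We define a functional $L_k(M)$, which is exactly the best bound obtainable from all data processing inequalities for $k$ columns. It satisfies $B_3\le L_2\le L_3\le\dots\le L_m=\operatorname{rank}_{psd}$. We prove that
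$$L_k(M)\le Cr^2k\ln(2m)\qquad\text{and}\qquad L_k(M)\le (rk)^{C}.$$
Thus a bound superpolynomial in the dimension of a polytope must involve superpolynomially many columns in a single comparison. Polygons have slack matrices of rank 3 and unbounded PSD-rank [GPT13]. By the second inequality, no fixed $k$ can prove even this.

Conversely, the correlation polytope has $L_k\ge ck/\log^8k$ for all $2\le k\le 2^{cn^{1/6}}$. In this range $L_k$ therefore equals $k$ up to factors polynomial in $n$. We do not claim that the exponents of $r$ are optimal.

Finally, let $L_k^+$ be the analogous functional for the nonnegative rank. One normalization of the slack matrix of the correlation polytope has $L_n^+\ge 2^{\Omega(\sqrt n)}$, whereas every normalization has $L_n=O(n^6)$. So the obstacle is specific to the PSD-rank.

### Outline of the paper

Sect. 2 fixes the notation and states the results we use. Sect. 3 introduces the local functionals. The upper bounds are proved in Sect. 4 and the lower bounds in Sect. 5.

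## 2. Preliminaries

The letters $C,c$ denote positive absolute constants, which may change between occurrences, and $\log$ is to the base 2. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_1$ for the $\ell_1$-norm of a vector.

### 2.1. Factorizations and measurements

A matrix $M$ is *stochastic* if its columns $M_1,\dots,M_m$ are probability distributions. A *state* is a complex PSD matrix of trace one. We identify distributions with diagonal states, and a unit vector $\psi$ with the state $\psi\psi^*$. A *measurement* is a family of PSD matrices $E_i$ with sum $I$.

For stochastic $M$, the PSD-rank is the least dimension in which there are states $\rho_s$ and a measurement with $M(i,s)=\operatorname{Tr}(E_i\rho_s)$ [LWW17]. Requiring all these matrices to be diagonal gives the nonnegative rank.

The *fidelity* of two distributions is $F(p,q)=\sum_i\sqrt{p_iq_i}$. It is at least $\sum_i\min(p_i,q_i)$.

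### 2.2. The correlation polytope

Let $S_n$ be the slack matrix of $\operatorname{conv}\{xx^T:x\in\{0,1\}^n\}$, with rows indexed by facets and columns by vertices. It has $2^n$ columns and rank $O(n^2)$. By Farkas' lemma, every quadratic polynomial that is nonnegative on $\{0,1\}^n$ is a nonnegative combination of the rows. A *normalization* of $S_n$ is a stochastic matrix obtained by multiplying its rows and columns by positive numbers.

### 2.3. Tools

**Fact 2.1** (Hanson–Wright inequality, see [RuV13]). *If $\xi$ is a vector of independent uniform signs and $A$ is a real symmetric matrix with zero diagonal, then for $u>0$*
$$\mathbb P\big[|\xi^TA\xi|>u\big]\le2\exp\big(-c\min(u^2/\|A\|_F^2,\ u/\|A\|)\big).$$

**Fact 2.2** (matrix Bernstein inequality [Tro15]). *Let $X_1,\dots,X_h$ be independent copies of a Hermitian $d\times d$ matrix $X$ with $\|X\|\le R$ and $\|\mathbb EX^2\|\le v$. Then*
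$$\mathbb E\Big\|\frac1h\sum_jX_j-\mathbb EX\Big\|\le C\Big(\sqrt{\frac{v\ln(2d)}h}+\frac{R\ln(2d)}h\Big).$$

**Fact 2.3** ([Gri01], [LRS15, Sect. 5]). *Let $b\ge3$ be odd, and define $f:\{0,1\}^b\to[0,\frac14]$ by*
$$f(z)=b^{-2}\Big(\big(\textstyle\sum_iz_i-\frac b2\big)^2-\frac14\Big).$$
*There is a function $D:\{0,1\}^b\to\mathbb R$ with $|D|\le b^{3/2}$ such that, under the uniform distribution, $\mathbb E[Df]=-1/(4b^2)$ and $\mathbb E[Dg^2]\ge0$ for all real polynomials $g$ of degree less than $b/2$.*

**Fact 2.4** (hypercontractivity, see [O'D14]). *For $g:\{\pm1\}^n\to\mathbb R$ and $0<\delta\le1$,*
$$\sum_U\delta^{|U|}\hat g(U)^2\le\big(\mathbb E|g|^{1+\delta}\big)^{2/(1+\delta)}.$$

## 3. Local bounding functionals

Let $M$ be stochastic and $k\ge2$. States $\rho_1,\dots,\rho_m$ form a *$k$-local model* of $M$ if, for every set $J$ of at most $k$ columns, there is a measurement $\{E_i^J\}$ with
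$$\operatorname{Tr}(E_i^J\rho_s)=M(i,s)\qquad\text{for all rows }i\text{ and all }s\in J .$$
The states are fixed, but the measurement may depend on $J$. Let $L_k(M)$ be the least dimension of a $k$-local model. Define $L_k^+(M)$ in the same way with diagonal matrices. Then $L_k\le\operatorname{rank}_{psd}$ and $L_k^+\le\operatorname{rank}_+$, with equality for $k\ge m$.

A *monotone* is a function $\Phi$ of $k$-tuples of states that does not increase when the same quantum channel is applied to each of them. Examples are the negative of the fidelity, the relative entropy, the Holevo information of an ensemble of $k$ states, and the trace norm of a linear combination of $k$ states.

**Fact 3.1.** *States $\rho_1,\dots,\rho_m$ form a $k$-local model of $M$ if and only if*
$$\Phi(\rho_{s_1},\dots,\rho_{s_k})\ge\Phi(M_{s_1},\dots,M_{s_k})\tag{1}$$
*for all monotones $\Phi$ and all $s_1,\dots,s_k$.*

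*Proof.* A measurement is a channel, so a local model satisfies (1). Conversely, let $\Phi$ be the indicator of the tuples that some channel maps to $(M_{s_1},\dots,M_{s_k})$. This is a monotone, so (1) provides such a channel. Follow it by a measurement in the standard basis. ∎

Hence $L_k(M)$ is the best bound on the dimension that follows from the inequalities (1), however many of them are used and however they are combined. For example, recall that
$$B_3(M)=\max_q\Big(\sum_{s,t}q_sq_tF(M_s,M_t)^2\Big)^{-1},$$
where $q$ ranges over the distributions on the columns.

**Fact 3.2.** $B_3(M)\le L_2(M)$.

*Proof.* The argument of [LWW17] applies unchanged. Monotonicity of the quantum fidelity gives $\operatorname{Tr}(\rho_s\rho_t)\le F(M_s,M_t)^2$, while $\operatorname{Tr}\big[(\sum_sq_s\rho_s)^2\big]\ge1/d$ in dimension $d$. ∎

Linear algebra gives a first estimate of the growth of $L_k$.

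**Fact 3.3.** $L_k(M)\ge\min(\operatorname{rank}_{psd}M,\sqrt k)$.

*Proof.* Consider a model of dimension $d$ with $d^2<k$. Let $J$ index a basis of the span of the states, so $|J|\le d^2$. If $\rho_t=\sum_{s\in J}c_s\rho_s$, the measurement for $J\cup\{t\}$ shows that $M_t=\sum_{s\in J}c_sM_s$. So the measurement for $J$ works for all columns. ∎

## 4. Upper bounds on the local functionals

### 4.1. Gram matrix transformation

The following lemma turns vectors whose inner products are roughly dominated by the fidelities into an exact local model. It combines the Gram matrix criterion for transforming pure states [CJW04] with the net argument for restricted isometries [BDDW08].

**Lemma 4.1.** *Let $P$ be a stochastic matrix with $m$ columns, and let $\lambda\ge1$. Suppose that unit vectors $u_1,\dots,u_m\in\mathbb R^d$ satisfy $|\langle u_s,u_t\rangle|\le\lambda F(P_s,P_t)$ for all $s,t$. Then $L_k(P)\le Cd\lambda^2k\ln(2m)$.*

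*Proof.* We may assume $k\le m$. Put $\Lambda(s,t)=\langle u_s,u_t\rangle/F(P_s,P_t)$ if $s\ne t$ and the fidelity is positive, and $\Lambda(s,t)=0$ otherwise. Choose $v_1,\dots,v_m$ independently and uniformly from $\{\pm N^{-1/2}\}^N$, and let
$$W(s,t)=\Lambda(s,t)\langle v_s,v_t\rangle .$$

Fix a set $J$ of $k$ columns and a unit vector $y\in\mathbb R^J$, and let $W_J$ be the principal submatrix on $J$. Then $y^TW_Jy$ is a quadratic form in the random signs. Its matrix has $N$ diagonal blocks $(\Lambda(s,t)y_sy_t/N)_{s,t}$, each of Frobenius norm at most $\lambda/N$. By Fact 2.1,
$$\mathbb P\big[|y^TW_Jy|>\tfrac12\big]\le2e^{-cN/\lambda^2}.$$
The unit sphere of $\mathbb R^J$ has a $\frac14$-net of size at most $9^k$, and $\|W_J\|$ is at most twice the maximum of $|y^TW_Jy|$ over this net. Take $N=\lceil C\lambda^2k\ln(2m)\rceil$. A union bound over at most $(9m)^k$ pairs $(J,y)$ gives vectors $v_s$ with $\|W_J\|\le1$ for every $J$.

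We claim that the vectors $\psi_s=u_s\otimes v_s$ form a $k$-local model. By construction,
$$\langle\psi_s,\psi_t\rangle=F(P_s,P_t)\,(I+W)(s,t).$$
For a fixed $J$, the matrix $I+W_J$ is PSD with unit diagonal, so it is the Gram matrix of some unit vectors $\gamma_s$. Thus the families $\psi_s$ and $\sqrt{P_s}\otimes\gamma_s$, $s\in J$, have the same Gram matrix, where the square root is entrywise. Some partial isometry $V$ therefore maps the first family to the second.

The matrices $E_i=V^*(e_ie_i^T\otimes I)V$ satisfy $\psi_s^*E_i\psi_s=P(i,s)$ for $s\in J$. Adding $I-V^*V$ to one of them gives a measurement with the same values on these states. ∎

### 4.2. Upper bound linear in $k$

**Theorem 4.1.** *Let $M$ be a stochastic matrix of rank $r$ with $m$ columns. Then*
$$L_k(M)\le Cr^2k\ln(2m).$$

We may delete the zero rows. We use the factorization given by Lewis' change of basis [Lew78].

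**Lemma 4.2.** *There are $a_i,x_s\in\mathbb R^r$ with $M(i,s)=\langle a_i,x_s\rangle$ such that*
$$\sum_i\|a_i\|=r,\qquad r^{-1/2}\le\|x_s\|\le1,\qquad0\le\langle x_s,x_t\rangle\le\sqrt{\|x_s\|\|x_t\|}\;F(M_s,M_t).$$

*Proof.* Start with any factorization in $\mathbb R^r$. The $a_i$ span $\mathbb R^r$, so $\sum_i\|Aa_i\|$ attains its minimum over the matrices $A$ of determinant one. Replace $a_i$ by $Aa_i$ and $x_s$ by $A^{-T}x_s$. Stationarity says that $\sum_ia_ia_i^T/\|a_i\|$ is a multiple of $I$, and after a scalar rescaling it equals $I$.

Taking the trace gives $\sum_i\|a_i\|=r$. We also get
$$\langle x_s,x_t\rangle=\sum_i\frac{M(i,s)M(i,t)}{\|a_i\|}.$$
Since $\sqrt{M(i,s)M(i,t)}\le\|a_i\|\sqrt{\|x_s\|\|x_t\|}$, the bounds on $\langle x_s,x_t\rangle$ follow. The case $s=t$ gives $\|x_s\|\le1$. Finally, the Cauchy–Schwarz inequality gives
$$1=\Big(\sum_iM(i,s)\Big)^2\le\sum_i\|a_i\|\cdot\sum_i\frac{M(i,s)^2}{\|a_i\|}=r\|x_s\|^2.\qquad∎$$

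*Proof of Theorem 4.1.* Apply Lemma 4.1 with $u_s=x_s/\|x_s\|$, $d=r$ and $\lambda=\sqrt r$. ∎

### 4.3. Upper bound independent of the matrix size

**Theorem 4.2.** *Let $M$ be a stochastic matrix of rank $r$. Then $L_k(M)\le(rk)^C$.*

Rounding the columns to a net is not enough, because the model must be exact. We use two registers. The first produces a rounded column, and the second supplies the corrections at all finer scales. The second register uses polynomial fingerprints, in the spirit of [BCWW01].

We may assume that the columns are distinct. Take $a_i,x_s$ from Lemma 4.2, a prime $p$ with $10rk^4\le p\le20rk^4$, and $H=p^{10k^2}$. Apply the map $x\mapsto(x+2)/4$ to each coordinate of $x_s$ and expand the results in base $H$. The $\ell$-th digits of the $r$ coordinates form a *letter* $s_\ell$ in an alphabet of size $H^r$. So each column has its own infinite word $s_1s_2\dots$

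For a set $w$ of columns, let $m_w$ be their entrywise minimum. If the columns in $w$ share their first $\ell$ letters, then $\|x_s-x_t\|\le4\sqrt rH^{-\ell}$ for $s,t\in w$. Since $\sum_i\|a_i\|=r$, it follows that
$$\|m_w\|_1\ge1-4r^{3/2}H^{-\ell}.\tag{2}$$
A *cell* is a nonempty set consisting of all columns with a given first letter. Let $P$ be the stochastic matrix with one column $P_\sigma=m_\sigma/\|m_\sigma\|_1$ for each cell $\sigma$. Its rank may be large, so Theorem 4.1 does not apply to it.

**Lemma 4.3.** $L_k(P)\le(rk)^C$.

*Proof.* Give row $i$ the probability $\|a_i\|/r$, and put $f_s(i)=M(i,s)/\|a_i\|$. Then $0\le f_s\le1$ and $\mathbb Ef_s=1/r$. The products $f_sf_t$ span a space of dimension at most $r^2$. Let $\kappa$ be the sum of the squares of an orthonormal basis of this space. Then $\mathbb E\kappa\le r^2$, and every $g$ in the space satisfies $g(i)^2\le\kappa(i)\,\mathbb Eg^2$.

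Call row $i$ a *color* for $s$ if $f_s(i)\ge1/(2r)$ and $\kappa(i)\le4r^3$. The first condition holds with probability at least $1/(2r)$, and the second fails with probability at most $1/(4r)$. Choose one representative column in each cell. With positive probability, $\lceil4r\ln(2H^r)\rceil$ random rows contain a color for every representative. Fix such rows, and assign to each cell a color of its representative from among them.

If the representatives $s,t$ of cells $\sigma,\sigma'$ have the same color, then
$$\sum_i\min(M(i,s),M(i,t))=r\,\mathbb E\min(f_s,f_t)\ge r\,\mathbb E(f_sf_t)^2\ge\frac{r(2r)^{-4}}{4r^3}=\frac1{64r^6}.$$
By (2), $F(P_\sigma,P_{\sigma'})\ge1/(64r^6)-8r^{3/2}/H\ge1/(128r^6)$.

Now apply Lemma 4.1 with $\lambda=128r^6$, taking $u_\sigma$ to be the standard basis vector indexed by the color of $\sigma$. There are at most $H^r$ cells and $\ln H^r=10rk^2\ln p$, so the resulting bound is polynomial in $r$ and $k$. ∎

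**Lemma 4.4.** *There are unit vectors $\varphi_s\in\mathbb C^{pk^2}$ with the following property. Let $|J|\le k$, and let $w\ne\emptyset$ consist of the members of $J$ with a given prefix of length $\ell\ge1$. Then some vector $y_w$ satisfies*
$$y_w^*\varphi_s=\mathbf 1[s\in w]\quad(s\in J),\qquad\|y_w\|^2\le pk^2\,p^{4\ell k^2}.$$

*Proof.* Identify the letters with the polynomials over $\mathbb F_p$ of degree less than $10rk^2$, and regard their values as integers in $[0,p-1]$. For $j\in\mathbb F_p$ put
$$z_j(s)=\exp\Big(\mathrm i\sum_{\ell\ge1}s_\ell(j)(2p)^{-\ell}\Big),\qquad\varphi_s=\frac1{\sqrt{pk^2}}\big(z_j(s)^a\big)_{j\in\mathbb F_p,\ 0\le a<k^2}.$$

For each pair of members of $J$, consider their letters at the first position where they differ. These two polynomials agree at fewer than $p/k^2$ points. Hence some $j$ distinguishes them for all pairs at once. Fix this $j$ and write $z_s=z_j(s)$.

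If $s\in w$ and $t\in J\setminus w$, their first difference is at a position at most $\ell$. The arguments of $z_s$ and $z_t$ then lie in $[0,\frac12]$ and differ by at least $\frac12(2p)^{-\ell}$. So $|z_s-z_t|\ge\delta:=(8p)^{-\ell}$. The polynomial
$$g(z)=1-\prod_{s\in w}\Big(1-\prod_{t\in J\setminus w}\frac{z-z_t}{z_s-z_t}\Big)$$
has degree less than $k^2$, and $g(z_s)=\mathbf 1[s\in w]$ for $s\in J$. On the unit circle, $|g|\le(4/\delta)^{k^2}\le p^{2\ell k^2}$. By Parseval's identity, the norm of its coefficient vector obeys the same bound. Define $y_w$ by placing the conjugated coefficients, multiplied by $\sqrt{pk^2}$, in block $j$, with zeros elsewhere. ∎

*Proof of Theorem 4.2.* Let $\{\psi_\sigma\}$ be the model of $P$ from Lemma 4.3. To a column $s$ in the cell $\sigma$ we assign the state $\psi_\sigma\otimes\varphi_s$. Its dimension is $(rk)^{O(1)}$.

Fix $J$ with $|J|\le k$, and consider all sets $w\subseteq J$ as in Lemma 4.4. Any two are nested or disjoint, so there are at most $2k$ of them. They include all singletons of $J$.

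Let $\ell(w)$ be the least length of a prefix defining $w$. If $\ell(w)\ge2$, let $w^-$ be the subset of $J$ defined by this prefix without its last letter. If $\ell(w)=1$, let $w^-$ be the whole cell containing $w$. Put $g_w=m_w-m_{w^-}\ge0$. By (2) and telescoping,
$$\|g_w\|_1\le4r^{3/2}H^{-\ell(w)/2},\qquad M_s=m_\sigma+\sum_{w\ni s}g_w\quad(s\in J\cap\sigma).\tag{3}$$

Let $E_w=\|g_w\|_1\,y_wy_w^*$. Since $H^{-\ell/2}=p^{-5\ell k^2}$ and $k\ge2$,
$$\sum_w\|E_w\|\le2k\cdot4r^{3/2}\cdot pk^2\cdot p^{-4}\le1 .$$
So the $E_w$, together with $I-\sum_wE_w$, form a measurement on the second register. For $s\in J$, it returns $w$ with probability $\|g_w\|_1\mathbf 1[s\in w]$.

On outcome $w$, output a sample from $g_w/\|g_w\|_1$. On the remaining outcome, measure the first register to obtain a sample from $P_\sigma$. This is possible because $J$ meets at most $k$ cells. By (3), the remaining outcome has probability $\|m_\sigma\|_1$, and the output has distribution exactly $M_s$. ∎

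## 5. Lower bounds on the local functionals

### 5.1. Lower bound on $L_k$

Fact 3.3 and Theorem 4.1 leave a gap between $\sqrt k$ and $k$. We now close it.

**Theorem 5.1.** *Let $M$ be any normalization of $S_n$, and let $2\le k\le2^{cn^{1/6}}$. Then*
$$\frac{ck}{\log^8k}\le L_k(M)\le Cn^5k .$$

The upper bound is Theorem 4.1. For the lower bound, let $b$ be the least odd integer with $b\ge\max(3,\log k)$. Take $f$ and $D$ from Fact 2.3, and put $\Delta=b^{3/2}$ and $\varepsilon=1/(4b^2)$.

Let $q=C_0b^5$ for a sufficiently large absolute integer $C_0$. Since $b\le3\log k$, we have $bq\le n$ when $c$ is small. Split $bq$ of the variables into $b$ blocks of length $q$, and set the other variables to zero. Below, $x$ is uniform in $\{0,1\}^{bq}$, and $T$ is a uniformly random set containing one variable from each block.

Consider a $k$-local model of $M$ of dimension $d$. Undoing the scaling of the columns and using Sect. 2.2, we obtain PSD matrices $Q_x$ with the following property:

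$(*)$ For every set $J$ of at most $k$ points and every $T$, there is $A_T\succeq0$ with $\operatorname{Tr}(A_TQ_x)=f(x_T)$ for all $x\in J$.

This property is preserved by an invertible congruence of the $Q_x$. It is also preserved by restricting to the sum of their ranges, which can only decrease $d$. So we assume $\sum_xQ_x\succ0$.

The first lemma shows that matrices $A_T$ fitted to about $d$ random columns remain negatively correlated with $D$ on the whole cube. That measurements can be learned from about $d$ states was shown, in a different setting, in [CHY16]. The normalization below is that of optimal designs [KW60].

**Lemma 5.1.** *Suppose that $k\ge Cb^7d\ln(2d)$. After a congruence of the $Q_x$, there are $A_T\succeq0$ such that*
$$\operatorname{Tr}A_T\le1,\qquad\operatorname{Tr}Q_x\le d,\qquad\mathbb E_xQ_x\preceq I,\tag{4}$$
*and $\mathbb E_{T,x}\,D(x_T)\operatorname{Tr}(A_TQ_x)\le-\varepsilon/2$.*

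*Proof.* Choose a distribution $\pi$ that maximizes the determinant of $\Sigma=\mathbb E_{y\sim\pi}Q_y$. Differentiating towards a point mass gives $\operatorname{Tr}(\Sigma^{-1}Q_x)\le d$ for all $x$. Apply a congruence so that $\Sigma+\mathbb E_xQ_x=I$. The last two conditions in (4) follow.

Let $h=\lfloor k/2\rfloor$. Sample $x^1,\dots,x^h$ uniformly and $y^1,\dots,y^h$ from $\pi$, all independently. Define
$$Y=\frac1h\sum_j(Q_{x^j}+Q_{y^j})-I,\qquad Y_T=\frac1h\sum_jD(x^j_T)Q_{x^j}-\mathbb E_xD(x_T)Q_x,$$
$$\zeta=\frac1h\sum_j\mathbb E_T\,D(x_T^j)f(x_T^j)+\varepsilon .$$
All three have mean zero. Under either distribution, $\|Q_x\|\le d$ and $\mathbb EQ_x^2\preceq dI$. Fact 2.2 and the variance bound for $\zeta$ show that the expectation of
$$\Delta\|Y\|+\mathbb E_T\|Y_T\|+|\zeta|$$
is $O\big(\Delta\sqrt{d\ln(2d)/h}\big)$. Since $(\Delta/\varepsilon)^2=16b^7$, the hypothesis makes this expectation at most $\varepsilon/2$. Fix a sample for which the displayed sum is at most $\varepsilon/2$, and take the matrices $A_T$ given by $(*)$ for this sample.

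We have $\|Y\|\le\frac12$ and $f\le\frac14$, so $\frac12\operatorname{Tr}A_T\le\operatorname{Tr}(A_T(I+Y))\le\frac12$. This completes (4). Finally,
$$\mathbb E_{T,x}\,D(x_T)\operatorname{Tr}(A_TQ_x)=-\varepsilon+\zeta-\mathbb E_T\operatorname{Tr}(A_TY_T)\le-\varepsilon/2.\qquad∎$$

The second lemma adapts the argument of Lee, Raghavendra and Steurer [LRS15]. We include the proof because our entries $\operatorname{Tr}(A_TQ_x)$ are bounded by a constant only on average.

**Lemma 5.2.** *If $d\le2^b$ and the $d\times d$ PSD matrices $A_T,Q_x$ satisfy (4), then $\mathbb E_{T,x}\,D(x_T)\operatorname{Tr}(A_TQ_x)>-\varepsilon/2$.*

*Proof.* Let $R=\mathbb E_TA_T+I/d$, so that $\operatorname{Tr}R\le2$. Replace $A_T$ by $R^{-1/2}A_TR^{-1/2}$ and $Q_x$ by $R^{1/2}Q_xR^{1/2}$. The numbers $\operatorname{Tr}(A_TQ_x)$ do not change, and now
$$\mathbb E_TA_T\preceq I,\qquad\|A_T\|\le d,\qquad\mathbb E_x\operatorname{Tr}Q_x\le2,\qquad\operatorname{Tr}Q_x\le2d .$$
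Put $G(x)=\mathbb E_TD(x_T)A_T$, so that $\|G(x)\|\le\Delta$. We will show that $G(x)$ rarely has a substantially negative eigenvalue. Set
$$\beta=\varepsilon/32,\qquad\theta=\Delta/\beta=128b^{7/2},\qquad\ell=\lceil\theta\ln(\theta2^b)\rceil=O(b^5),$$
and let $B(x)=(I-G(x)/\Delta)^\ell$ and $Z=\mathbb E_x\operatorname{Tr}B(x)^2$.

Every set $U$ in the Fourier support of $B$ meets each block in at most $\ell$ variables. Hence
$$\mathbb P_T\big[|U\cap T|>b/2\big]\le\eta:=(4\ell/q)^{b/2}.$$
For a sufficiently large $C_0$, we have $4\theta^22^b\eta\le1$ for all $b\ge3$.

For each $T$, write $B=B_T'+B_T''$, where $B'_T$ collects the characters with $|U\cap T|<b/2$. Fix the variables outside $T$ and apply Fact 2.3 to the real and imaginary parts of the entries of $A_T^{1/2}B_T'$. This gives
$$\mathbb E_xD(x_T)\|A_T^{1/2}B_T'(x)\|_F^2\ge0 .$$
By Parseval's identity, with expectations over both $T$ and $x$,
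$$\mathbb E\|A_T^{1/2}B'_T\|_F^2\le\mathbb E\|A_T^{1/2}B\|_F^2\le Z,\qquad\mathbb E\|A_T^{1/2}B''_T\|_F^2\le d\eta Z .$$
The Cauchy–Schwarz inequality now yields
$$\mathbb E_x\operatorname{Tr}(GB^2)=\mathbb E_{T,x}D(x_T)\|A_T^{1/2}B\|_F^2\ge-2\Delta\sqrt{d\eta}\,Z\ge-\beta Z .\tag{5}$$

Let $\delta$ be the probability that $G(x)$ has an eigenvalue below $-4\beta$. An eigenvalue $z$ contributes $(z+\beta)(1-z/\Delta)^{2\ell}$ to $\operatorname{Tr}((G+\beta I)B^2)$, and this is positive only if $z>-\beta$. So (5) implies
$$0\le2\Delta d\,(1+1/\theta)^{2\ell}-3\beta\delta\,(1+4/\theta)^{2\ell}.$$
Thus $\delta\le\theta d\,e^{-2\ell/\theta}\le1/(\theta d)$. Consequently
$$\mathbb E_x\operatorname{Tr}(G(x)Q_x)\ge-4\beta\cdot2-\delta\Delta\cdot2d\ge-10\beta>-\varepsilon/2.\qquad∎$$

*Proof of Theorem 5.1.* If $d\ge k$, there is nothing to prove. Otherwise $d\le2^b$, and Lemma 5.2 shows that the hypothesis of Lemma 5.1 fails. Hence $k<Cb^7d\ln(2d)=O(d\log^8k)$. ∎

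### 5.2. Lower bound on $L_k^+$

**Theorem 5.2.** *Let $n\ge400$ be divisible by 4, and let $u=\lfloor\sqrt n/20\rfloor$. Some normalization $M$ of $S_n$ satisfies*
$$L_n^+(M)\ge\frac{e^u}{4n}.$$

Identify the vertices with $\{\pm1\}^n$, and let $\mathcal E$ be the set of sign vectors whose entries have product 1. We need a counting statement of Frankl–Rödl type [FR87]. In our range it follows from standard Fourier estimates.

**Lemma 5.3.** *Let $A,X\subseteq\mathcal E$ each have at least $e^{-u}2^n$ elements. For independent uniform $a\in A$ and $x\in X$,*
$$\mathbb P[\langle a,x\rangle=0]\ge p_0:=2^{-n}\binom n{n/2}.$$

*Proof.* Let $f,g\le e^u$ be the densities of $a$ and $x$ with respect to the uniform distribution on the cube. The probability equals $p_0\sum_U\lambda_{|U|}\hat f(U)\hat g(U)$, where $\lambda_j$ is the mean of a character of degree $j$ on the middle layer. These Krawtchouk values vanish for odd $j$, and
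$$|\lambda_{2h}|=\prod_{i=1}^h\frac{2i-1}{n-2i+1}.$$
The sets $A$, $X$ and the middle layer all lie in $\mathcal E$, so $U$ and its complement contribute equally. The empty set and the full set together contribute 2. It therefore suffices to show that the terms with $0<|U|\le n/2$ have total absolute value at most $\frac12$.

For $h\le u$ we have $|\lambda_{2h}|\le(4h/n)^h$. Fact 2.4 with $\delta=h/u$ gives $\sum_{|U|=2h}\hat f(U)^2\le(eu/h)^{2h}$, and likewise for $g$. These levels contribute at most $\sum_{h\ge1}(4e^2u^2/n)^h<0.1$.

For $u<h\le n/4$ we have $|\lambda_{2h}|\le|\lambda_{2u}|\le(4u/n)^u$. Also $\sum_U|\hat f(U)\hat g(U)|\le e^u$ by Parseval's identity. These levels contribute at most $(4eu/n)^u<0.1$. ∎

The rest of the proof picks a few columns from one side of a large rectangle, an idea that goes back to [BFS86].

*Proof of Theorem 5.2.* For a stochastic matrix $K$ and a nonempty set $J$ of columns, let $\omega_K(J)=\sum_i\min_{x\in J}K(i,x)$. Consider
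$$K(a,x)=\frac{\langle a,x\rangle^2}{n2^{n-1}},\qquad a\in\mathcal E,\ x\in\{\pm1\}^n .$$
This matrix is stochastic, because the coordinates of a uniform element of $\mathcal E$ are pairwise independent uniform signs.

By Sect. 2.2, $K(a,x)=\sum_ic_{ai}S_n(i,x)$ with $c_{ai}\ge0$. The matrix $M^0(i,x)=(\sum_ac_{ai})S_n(i,x)$ is stochastic and satisfies $\omega_{M^0}\le\omega_K$. Replace any zero row weights by sufficiently small positive ones, and renormalize the columns. This gives a normalization $M$ with $\omega_M(J)\le\omega_K(J)+ne^{-u}$ for all $J$.

Let the distributions $\pi_x$ on $d$ symbols form an $n$-local model of $M$. We may assume $d<e^u/2$. Each $\pi_x$ gives some symbol probability at least $1/d$. So one symbol has probability at least $1/d$ for every $x$ in a set $X\subseteq\mathcal E$ with $|X|\ge2^{n-1}/d\ge e^{-u}2^n$.

Take a nonempty $J\subseteq X$ with $|J|\le n$. The measurement for $J$ maps this symbol to some distribution $\nu$, and $M_x\ge\nu/d$ for all $x\in J$. Therefore
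$$\omega_M(J)\ge1/d.\tag{6}$$

By Lemma 5.3, fewer than $e^{-u}2^n$ rows $a\in\mathcal E$ have $\mathbb P_{x\in X}[\langle a,x\rangle=0]<p_0$. Let $J$ consist of $n$ independent uniform samples from $X$. Since $p_0\ge1/(2\sqrt n)$, the expected number of rows of $K$ with no zero in $J$ is at most
$$e^{-u}2^n+2^{n-1}(1-p_0)^n\le3e^{-u}2^{n-1}.$$
Every entry of $K$ is at most $n/2^{n-1}$. So some $J$ has $\omega_K(J)\le3ne^{-u}$, and hence $\omega_M(J)\le4ne^{-u}$. By (6), $d\ge e^u/(4n)$. ∎

## References

- [BCWW01] H. Buhrman, R. Cleve, J. Watrous, R. de Wolf. Quantum fingerprinting. *Phys. Rev. Lett.* 87, 2001.
- [BDDW08] R. Baraniuk, M. Davenport, R. DeVore, M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constr. Approx.* 28, 2008.
- [BFS86] L. Babai, P. Frankl, J. Simon. Complexity classes in communication complexity theory. *FOCS*, 1986.
- [CHY16] H.-C. Cheng, M.-H. Hsieh, P.-C. Yeh. The learnability of unknown quantum measurements. *Quantum Inf. Comput.* 16, 2016.
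- [CJW04] A. Chefles, R. Jozsa, A. Winter. On the existence of physical transformations between sets of quantum states. *Int. J. Quantum Inf.* 2, 2004.
- [FMP+15] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *J. ACM* 62, 2015.
- [FR87] P. Frankl, V. Rödl. Forbidden intersections. *Trans. Amer. Math. Soc.* 300, 1987.
- [GPT13] J. Gouveia, P. Parrilo, R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.* 38, 2013.
- [Gri01] D. Grigoriev. Complexity of Positivstellensatz proofs for the knapsack. *Comput. Complexity* 10, 2001.
- [KL26] P. K. Kothari, A. D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300.
- [KW60] J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.* 12, 1960.
- [Lav26] Y. Lavi. Vector packing and sharp bounds for matrices of bounded rank. arXiv:2612.02539.
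- [Lew78] D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Math.* 63, 1978.
- [LRS15] J. R. Lee, P. Raghavendra, D. Steurer. Lower bounds on the size of semidefinite programming relaxations. *STOC*, 2015; arXiv:1411.6317.
- [LWW17] T. Lee, Z. Wei, R. de Wolf. Some upper and lower bounds on PSD-rank. *Math. Program.* 162, 2017.
- [O'D14] R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.
- [Ope26] OpenAI. Exponential PSD rank of positively shifted matching matrices. Preprint, github.com/openai/math, 2026.
- [RuV13] M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.* 18, 2013.
- [RV17] A. Riazanov, M. Vyalyi. Exploring the bounds on the positive semidefinite rank. arXiv:1704.06507.
- [Tro15] J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8, 2015.
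- [Yan91] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.* 43, 1991.
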